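\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\numberwithin{equation}{section}

\newcommand{\G}{\mathcal{G}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\bbp}{\mathbf{p}}
\newcommand{\bbc}{\mathbf{c}}
\newcommand{\bbn}{\mathbf{n}}
\newcommand{\bbd}{\mathbf{d}}
\newcommand{\ess}{\mathrm{ess}}
\newcommand{\Qin}{Q_{\mathrm{in}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[A chordal distance for time-varying feedback]{A sharp chordal distance for strictly proper time-varying plants under nonlinear feedback}
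\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{$\nu$-metric, robust control, time-varying systems, essential norm}
\subjclass{Primary 93B36; Secondary 93D25, 47L35}

\begin{abstract}
Sasane's refinement $d_{c,r}$ of the chordal distance bounds the loss of stability margin for scalar, linear, time-invariant plants and controllers. We define a pseudometric $d_e$ by an essential norm and a Fredholm index. It needs no normalized factorization, and it equals $d_{c,r}$ over the disc algebra. For strictly proper linear plants, which may be multivariable and time-varying, we show that $d_e$ bounds the loss of margin under causal nonlinear time-varying controllers (Lipschitz on finite horizons if time is continuous). The margin is measured asymptotically, and is the usual one for time-invariant loops. The bound is attained by a linear controller, for every pair of such plants and every nominal margin below the optimal one. We also show that the bound with $d_{c,r}$ holds for all well-posed loops with scalar plants over the disc algebra or $\calA^+$, but fails for time-varying controllers over $H^\infty$.
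\end{abstract}

\maketitle

\section{Introduction}

In \cite{Sas}, Sasane defined a metric $d_{c,r}$ on scalar plants from coprime factorizations that need not be normalized, and proved that the stability margin $\mu$ satisfies
\begin{equation}\label{eq_sas}
\mu_{\bbp_1,\bbc}\geq \mu_{\bbp_0,\bbc}-d_{c,r}(\bbp_0,\bbp_1).
\end{equation}
This result has two limitations.
\begin{enumerate}
\item The plants and the controller are all fractions over one commutative ring. So \eqref{eq_sas} says nothing about controllers that switch or adapt, or about plants whose coefficients vary in time.
\item It gives only a sufficient condition for robust stability. It does not identify the plants that are stabilized by all controllers having a prescribed nominal margin.
\end{enumerate}
The aim of this article is to remove both limitations for strictly proper linear plants, in discrete and in continuous time. We define a distance $d_e$ and prove that
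\begin{equation}\label{eq_main}
\min_{C:\;\mu^\infty_{P_0,C}\geq \sin\beta}\arcsin\mu^\infty_{P_1,C}
=\max\{0,\;\beta-\arcsin d_e(P_0,P_1)\}
\end{equation}
whenever $0<\beta<\pi/2$ and $\sin\beta<\sup_C\mu^\infty_{P_0,C}$. The plants may be multivariable and time-varying. The controllers are causal, possibly nonlinear and time-varying, and in continuous time they are Lipschitz on finite horizons. The asymptotic margin $\mu^\infty$ is positive exactly when the loop has finite gain, and it equals $\mu$ for time-invariant loops.

Over the disc algebra and the Wiener--Laplace algebra $d_e=d_{c,r}$, so for strictly proper plants over these rings \eqref{eq_main} strengthens \eqref{eq_sas}. Since nonlinear controllers need signals to act on, we work with $L^2$ signals and concrete rings, not with the abstract axioms of \cite{Sas}. The precise statements are Theorems~\ref{thm_metric}, \ref{thm_robust}, \ref{thm_sharp} and \ref{thm_rings}.

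\section{Background, known results and related literature}

In the robust stabilization problem, a controller is designed for a nominal plant $P_0$ and is then connected to a different plant $P_1$. One wants a distance between plants such that
\begin{enumerate}
\item a controller stabilizes $P_1$ if its nominal margin exceeds the distance, and
\item no weaker condition on the nominal margin guarantees this.
\end{enumerate}
For rational plants and controllers, Vinnicombe's $\nu$-metric has both properties \cite{Vin,VinB}. His arcsine inequality and his converse theorems are the model for \eqref{eq_main}. Property (1) was studied over other commutative rings in \cite{BalSas,BalSasH,FreSas,Sas}. For $H^\infty$, Vinnicombe proposed to replace the winding number by the Fredholm index of a Toeplitz operator, and Ball and Sasane \cite{BalSasH} justified this for the subalgebra $QA$. Our distance has the same index condition, but uses an essential norm where theirs uses a supremum on the circle. The index is that of a pair of projections \cite{ASS}.

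For time-varying and nonlinear systems, the usual tool is the gap metric \cite{FGS,Fei,Djo,GeoSmi}. We take from \cite{FGS,GeoSmi} the description of a feedback loop as a parallel projection. The distance $d_e$ never exceeds the gap, and it can vanish when the gap is close to $1$. The idea of carrying the $\nu$-metric over to nonlinear systems by integral quadratic constraints is due to Vinnicombe \cite{VinN}; see also \cite{CJKao} for the use of such constraints with distributed plants. Theorem~\ref{thm_rings}(2) belongs to this line of work. The closest earlier construction for time-varying plants is that of Cantoni, J\"onsson and Khong \cite{CJK}. They use normalized graph representations with compact Hankel operators on the doubly infinite time axis, together with Fredholm indices of Wiener--Hopf operators, and obtain sufficient conditions for robust stability. We assume no such representations, and we determine the worst case exactly.

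As to property (2), the stability criterion in Corollary~\ref{cor_iff} reduces for $P_0=0$ to a form of the necessity of the small gain condition, which is due to Shamma \cite{Sha}. Converse theorems for time-invariant quadratic constraints are given in \cite{KhoKao}. We know of no earlier form of \eqref{eq_main} for general time-varying nominal plants.

Three ideas in the proofs are borrowed. Lemma~\ref{lem_interp} is a version of the interpolation theorem for nest algebras \cite{Lan,KMT}. It includes the principle that nonlinear controllers do not improve the optimal gain for a linear plant; compare \cite{KhaPoo}. The passage from infinite to finite horizons in Proposition~\ref{prop_key} is related to the game-theoretic treatment of quadratic constraints in \cite{Sei}. Building a bad time-varying system from widely separated signals, as in Section~\ref{sec_sharp}, goes back to \cite{Sha}.

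\section{Notation}

The table lists the main symbols and where they are introduced.

\medskip
\begin{center}
\begin{tabular}{|c||l|}\hline
Notation & Meaning\\ \hline\hline
$H$, $H_e$, $\tau_T$, $V_T$ & signal spaces, truncation, shift; (A1)\\ \hline
$\G_P$, $Q_P$ & finite energy graph and its projection; (A2)\\ \hline
$\Pi_{P,C}$ & closed loop map; (A3)\\ \hline
$d_e$ & essential chordal distance; Definition~\ref{def_d}\\ \hline
$\mu_{P,C}$, $\mu^\infty_{P,C}$ & margin and asymptotic margin; Definition~\ref{def_mu}\\ \hline
$\mS(R)$, $\kappa$, $d_{c,r}$ & objects from \cite{Sas}; before Theorem~\ref{thm_rings}\\ \hline
$W$, $E_T$, $q_T$ & weight, projections, quadratic forms; \eqref{eq_H}--\eqref{eq_q}\\ \hline
\end{tabular}
\end{center}

\section{Setup and preliminaries}

We use the following setup.
\begin{itemize}
\item[(A1)] The time axis is $\{0,1,2,\dots\}$ or $[0,\infty)$. Signals are pairs $(y,u)$ with values in $\mC^l\times\mC^m$, where $l,m\geq1$. The square integrable signals form $H$, and the locally square integrable ones form $H_e$. Multiplication by the indicator function of $\{t<T\}$ is denoted by $\tau_T$, with $\tau_\infty=I$, and $V_T$ is the right shift by $T$. A map $F$ is \emph{causal} if $\tau_TF=\tau_TF\tau_T$ for all $T$.
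\item[(A2)] A \emph{system} is a subset of $H_e$ containing $0$. A \emph{plant} is a linear subspace $P$ of $H_e$ which is closed under $L^2$ convergence on bounded intervals. We put $\G_P=P\cap H$, and let $Q_P$ be the orthogonal projection of $H$ onto $\G_P$. For plants $P_i$ we write $\G_i$ and $Q_i$.
\item[(A3)] The loop formed by a plant $P$ and a system $C$ is \emph{well-posed} if each $w\in H_e$ is uniquely a sum $x+v$ with $x\in P$ and $v\in C$, and the map $\Pi_{P,C}:w\mapsto x$ is causal and satisfies $\|\tau_Tx\|\leq c_T\|\tau_Tw\|$ for all $T<\infty$, with constants $c_T$ independent of $w$. If also $\|\Pi_{P,C}w\|\leq\gamma\|w\|$ on $H$ for some $\gamma$, then $C$ \emph{stabilizes} $P$.
\end{itemize}
We identify input-output maps with their graphs, and put $\Qin(y,u)=(0,u)$.

\begin{definition}
A \emph{strictly proper plant} is the graph $\{(Pu,u)\}$ of a causal linear map $P$ with the following property. In discrete time, $(Pu)(t)$ depends only on the values $u(s)$ with $s<t$. In continuous time, $\tau_TP\tau_T$ and $\tau_T(Q_P-\Qin)$ are compact for all $T<\infty$.

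A \emph{controller} is the graph $\{(y,Cy)\}$ of a causal, possibly nonlinear, map $C$ such that $\|\tau_TCy\|\leq c_T'\|\tau_Ty\|$ for all $y$ and all $T<\infty$. In continuous time we also require each $\tau_TC\tau_T$ to be Lipschitz.
\end{definition}

On either time axis, $\tau_T(Q_0-Q_1)$ is compact for strictly proper $P_0,P_1$ and $T<\infty$. The essential norm $\|\cdot\|_\ess$ of an operator is its distance to the compact operators.

\begin{definition}\label{def_d}
For plants $P_0,P_1$, the \emph{essential chordal distance} is
$$
d_e(P_0,P_1):=\begin{cases}
\|Q_0-Q_1\|_\ess&\text{if }Q_0|_{\G_1}:\G_1\to\G_0\text{ is Fredholm of index }0,\\
1&\text{otherwise.}\end{cases}
$$
\end{definition}

No normalization is needed here. If $G_i$ is any bounded operator which is bounded below and has range $\G_i$, for example one given by a right coprime factorization, then $Q_i=G_i(G_i^*G_i)^{-1}G_i^*$, and the index in question is that of $G_0^*G_1$.

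\begin{theorem}\label{thm_metric}
$d_e$ is a pseudometric on the set of plants. It is a metric on the time-invariant plants that have a doubly coprime factorization over $H^\infty$.
\end{theorem}

\begin{definition}\label{def_mu}
Let $C$ stabilize $P$. Then $1/\mu_{P,C}$ is the least $\gamma$ in (A3), and $1/\mu^\infty_{P,C}$ is the infimum of those $\gamma\geq0$ for which there are finite $M,N$ with
\begin{equation}\label{eq_gain}
\|\Pi_{P,C}w\|\leq\gamma\|w\|+M\|\tau_Nw\|\qquad(w\in H).
\end{equation}
If $C$ does not stabilize $P$, then both margins are $0$.
\end{definition}

Clearly $\mu\leq\mu^\infty$. If $P$ and $C$ are invariant under all the shifts $V_T$, then $\Pi_{P,C}$ commutes with them, and replacing $w$ by $V_Nw$ in \eqref{eq_gain} shows that $\mu^\infty=\mu$.

Our main results are the following two theorems.

\begin{theorem}\label{thm_robust}
If $P_0,P_1$ are strictly proper plants and $C$ is a controller, then
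$$
\arcsin\mu^\infty_{P_1,C}\geq\arcsin\mu^\infty_{P_0,C}-\arcsin d_e(P_0,P_1).
$$
In particular, $\mu^\infty_{P_1,C}\geq\mu^\infty_{P_0,C}-d_e(P_0,P_1)$.
\end{theorem}

\begin{theorem}\label{thm_sharp}
Let $P_0,P_1$ be strictly proper plants, let $0<\beta<\pi/2$, and suppose that $\mu^\infty_{P_0,C}>\sin\beta$ for some controller $C$. Then there is a linear controller $K$ with $\mu^\infty_{P_0,K}\geq\sin\beta$ and
$$
\arcsin\mu^\infty_{P_1,K}=\max\{0,\;\beta-\arcsin d_e(P_0,P_1)\}.
$$
If $\mu_{P_0,C}>\sin\beta$, then $K$ can be chosen with $\mu_{P_0,K}\geq\sin\beta$.
\end{theorem}

Together they give \eqref{eq_main}, and also a criterion involving only the ordinary margin.

\begin{corollary}\label{cor_iff}
Let $P_0,P_1$ be strictly proper plants, and let $r>0$ be less than the supremum of $\mu_{P_0,C}$ over all controllers. Then $P_1$ is stabilized by every controller $C$ with $\mu_{P_0,C}\geq r$ if and only if $d_e(P_0,P_1)<r$. The same holds if only linear controllers are considered.
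\end{corollary}

One cannot replace $\mu^\infty$ by $\mu$ in Theorem~\ref{thm_robust}. Indeed, if $P_0=0$, $C=0$ and $P_1$ is compact, then $d_e(P_0,P_1)=0$ and $\mu_{P_0,C}=1$, while $\mu_{P_1,C}=(1+\|P_1\|^2)^{-1/2}$.

We now recall the objects of \cite{Sas}. The disc algebra $A(\mD)$ and the Hardy algebra $H^\infty(\mD)$ act in discrete time, with $z$ as the delay. The algebra $\calA^+$ acts in continuous time. It consists of the Laplace transforms of the finite measures on $[0,\infty)$ without singular continuous part, and contains the Wiener--Laplace algebra $\widehat{L^1}+\mC$. For such a ring $R$, let $\mS(R)$ be the set of fractions $\bbp=\bbn/\bbd$ with $\bbn\mathbf{x}+\bbd\mathbf{y}=1$ for some $\mathbf{x},\mathbf{y}\in R$. With $G=(\bbn,\bbd)^\top$, we identify $\bbp$ with the plant
$$
\{(y,u)\in H_e:\bbd y=\bbn u\}=\{G\xi:\xi\in L^2_{\rm loc}\}.
$$
If the other system in the loop is given by a transfer function $\bbc$, then $\Pi_{\bbp,\bbc}$ and $\mu_{\bbp,\bbc}$ are the closed loop matrix and the margin of \cite{Sas}. The pointwise chordal distance is
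$$
\kappa=\frac{|\bbn_0\bbd_1-\bbn_1\bbd_0|}{|G_0|\,|G_1|}.
$$
Let $S=C(\mT)$ if $R=A(\mD)$. For $R=\calA^+$, let $S=C_0+AP$, the algebra of sums of a continuous function vanishing at infinity and an almost periodic function on the imaginary axis. Then $d_{c,r}(\bbp_0,\bbp_1)$ is $\|\kappa\|_\infty$ if the boundary function $G_0^*G_1$ is an exponential in $S$, and is $1$ otherwise. This condition is equivalent to the vanishing of the winding numbers used in \cite{Sas}; for $\calA^+$ the equivalence uses Bohr's theorem on mean motion \cite[Theorem~1]{JesTor}. Over $H^\infty(\mD)$, the functions are evaluated on annuli $r<|z|<1$ with $r\to1$. There we need only that $d_{c,r}\leq\sup_\mD\kappa$ whenever $\inf_\mD\operatorname{Re}G_0^*G_1>0$.

\begin{theorem}\label{thm_rings}\leavevmode
\begin{enumerate}
\item If $R=A(\mD)$ or $R=\widehat{L^1}+\mC$, then $d_e=d_{c,r}$ on $\mS(R)$. A plant in $\mS(R)$ is strictly proper if $\bbn(0)=0$, respectively $\bbn(\infty)=0$.
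\item Let $R=A(\mD)$ or $R=\calA^+$, and let $\bbp_0,\bbp_1\in\mS(R)$, not necessarily strictly proper. For every system $C$ such that the loop $(\bbp_1,C)$ is well-posed,
$$
\arcsin\mu^\infty_{\bbp_1,C}\geq\arcsin\mu^\infty_{\bbp_0,C}-\arcsin d_{c,r}(\bbp_0,\bbp_1).
$$
\item There are strictly proper $\bbp_0,\bbp_1\in H^\infty(\mD)$ and a linear controller $K$ such that $\mu_{\bbp_0,K}>d_{c,r}(\bbp_0,\bbp_1)$, but $K$ does not stabilize $\bbp_1$.
\end{enumerate}
\end{theorem}

The rest of this section prepares the proofs. A bounded sequence $(x_k)$ in $H$ is called \emph{escaping} if $\tau_Tx_k\to0$ for every $T<\infty$. Escaping sequences are weakly null, and bounded causal operators preserve them. For a weakly null sequence of unit vectors, $\limsup\|Xx_k\|\leq\|X\|_\ess$. We also use the following standard fact \cite[Chapter~IV, \S5]{Kat}.
\begin{itemize}
\item[(F)] Let $X_s$, $0\leq s\leq1$, be a norm continuous family of operators between two Hilbert spaces. Suppose that no $X_s$ maps a weakly null sequence of unit vectors to a norm null sequence. Then each $X_s$ has closed range and finite-dimensional kernel, and its index, possibly $-\infty$, is independent of $s$.
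\end{itemize}

\begin{lemma}\label{lem_wp}
The loop formed by a strictly proper plant $P$ and a controller $C$ is well-posed. If $C$ stabilizes $P$, then for each $T<\infty$ both $\G_P$ and $C\cap H$ contain nonzero signals vanishing before $T$, and $\mu^\infty_{P,C}\leq1$.
\end{lemma}

\begin{proof}
The equation $(w_1,w_2)=(Pu,u)+(y,Cy)$ amounts to $u=w_2-C(w_1-Pu)$. In discrete time this is a recursion for $u$. In continuous time, compactness of $\tau_TP\tau_T$ makes its norm uniformly small on signals supported in short intervals. So the contraction principle solves the equation on successive short subintervals of $[0,T)$. In both cases the solution is unique and causal, and the bound in (A3) follows by induction.

Let $C$ stabilize $P$, and let $w\in H$ be nonzero with $\tau_Tw=0$. If $w=(0,u)$, then $w\notin C$, and so $\Pi_{P,C}w\neq0$. If $w=(y,0)$, then $w\notin P$, and so $w-\Pi_{P,C}w\neq0$. By causality these signals vanish before $T$. Since $\Pi_{P,C}$ fixes $\G_P$, \eqref{eq_gain} now forces $\gamma\geq1$.
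\end{proof}

For the same reason $\mu^\infty\leq1$ for plants in $\mS(R)$.

Let $P_0$ be a plant and $C$ a system with $\mu^\infty_{P_0,C}>\sin\beta$, where $0<\beta<\pi/2$. Squaring \eqref{eq_gain} and absorbing the cross term, we find $0<\rho<1$, $M\geq0$ and $N<\infty$ such that
\begin{equation}\label{eq_H}
\|\Pi_{P_0,C}w\|\leq\rho\|Ww\|\quad(w\in H),\qquad W:=(\sin\beta)^{-1}I+M\tau_N.
\end{equation}
If $\mu_{P_0,C}>\sin\beta$, we take $M=0$. Conversely, a bound $\|\Pi_{P_0,K}w\|\leq\|Ww\|$ gives $\mu^\infty_{P_0,K}\geq\sin\beta$, and also $\mu_{P_0,K}\geq\sin\beta$ when $M=0$.

Let $E_T$ be the orthogonal projection of $\G_0$ onto $\G_0\ominus(\G_0\cap\ker\tau_T)$. Thus $E_Tx=0$ if and only if $\tau_Tx=0$, and $E_T$ increases strongly from $E_0=0$ to $E_\infty=I$. For $x\in\G_0$ and $v\in C$, the signal $\Pi_{P_0,C}\tau_T(x+v)\in\G_0$ agrees with $x$ before $T$, so it has the same image under $E_T$. Hence
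\begin{equation}\label{eq_hard}
\|E_Tx\|\leq\rho\|W\tau_T(x+v)\|\qquad(x\in\G_0,\ v\in C,\ T<\infty).
\end{equation}
The next lemma is a converse of this.

\begin{lemma}\label{lem_interp}
Assume \eqref{eq_H}, and let $W'$ be $W$ or $\rho W$. Let $v\in H_e$ satisfy $\|E_Tx\|\leq\|W'\tau_T(x+v)\|$ for all $x\in\G_0$ and $T<\infty$. Then there is a linear system $K$ which contains $v$, stabilizes $P_0$, and satisfies $\|\Pi_{P_0,K}w\|\leq\|W'w\|$ on $H$. If $P_0$ is strictly proper, then $K$ is a controller.
\end{lemma}

\begin{proof}
By scaling and continuity, the hypothesis holds with $\lambda v$ in place of $v$ for all $\lambda\in\mC$. We look for a linear contraction $A:H\to\G_0$ such that, for every $T<\infty$,
\begin{equation}\label{eq_A}
E_TA=E_TA\tau_T,\qquad E_TAW'\tau_T(x+\lambda v)=E_Tx\quad(x\in\G_0,\ \lambda\in\mC).
\end{equation}
These conditions are closed in the weak operator topology, in which the contractions form a compact set. So it suffices to satisfy them for finitely many times.

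We use induction, starting with $A=0$ at time $0$. Suppose that $A=E_sA\tau_s$ satisfies \eqref{eq_A} for a finite set of times with maximum $s$, and let $T>s$. Put $D=(I-A^*A)^{1/2}$. For $h=W'\tau_T(x+\lambda v)$ we have $Ah=E_sx$, and therefore
$$
\|(E_T-E_s)x\|^2=\|E_Tx\|^2-\|E_sx\|^2\leq\|h\|^2-\|Ah\|^2=\|Dh\|^2.
$$
So there is a contraction $Z:H\to(E_T-E_s)\G_0$ with $ZDh=(E_T-E_s)x$ for all such $h$. The ranges of $A$ and $Z$ are orthogonal, so $A'=(A+ZD)\tau_T$ is a contraction. It satisfies $A'=E_TA'\tau_T$, $E_sA'=A$ and $A'h=E_Tx$. This completes the induction.

Put $\Pi=AW'$. By \eqref{eq_A}, $\Pi$ is causal and fixes $\G_0$. Its causal extension to $H_e$ takes values in $P_0$ and annihilates $v$. It also fixes every $x\in P_0$, because $x$ agrees before $T$ with $\Pi_{P_0,C}\tau_Tx\in\G_0$. Hence the kernel $K$ of the extension satisfies $\Pi_{P_0,K}=\Pi$.

If $P_0$ is strictly proper, write the second component of $\Pi(y,u)$ as $L_1y+L_2u$. Then $L_2=I-L_1P_0$. By Lemma~\ref{lem_wp} for the controller $L_1$, the map $L_2$ has a causal inverse which is bounded on finite horizons. So $K$ is the graph of the controller $-L_2^{-1}L_1$.
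\end{proof}

For $v\in H$ and $T\leq\infty$, define
\begin{equation}\label{eq_q}
q_T(v):=\inf_{x\in\G_0}\big(\|W\tau_T(x+v)\|^2-\|E_Tx\|^2\big).
\end{equation}
For finite $T$ this depends only on $\tau_Tv$, and so it makes sense on $H_e$. By \eqref{eq_hard}, $q_T\geq0$ on $C$ for all finite $T$.

\begin{lemma}\label{lem_forms}
Assume \eqref{eq_H}.
\begin{enumerate}
\item $q_T(v)=\langle\Phi_Tv,v\rangle$ for self-adjoint operators $\Phi_T=\tau_T\Phi_T\tau_T$. Moreover, $\Phi_T\to\Phi_\infty$ strongly and $b:=\sup_{T\leq\infty}\|\Phi_T\|<\infty$.
\item For $v\in H_e$ and $T<\infty$ there is a $v^*\in H$ with $\tau_Tv^*=\tau_Tv$ such that $q_\infty(v^*+g)=q_T(v)+q_\infty(g)$ whenever $g\in H$ and $\tau_Tg=0$.
\item There is a constant $M'$ such that, for all $v\in H$,
$$
0\leq q_\infty(v)-\frac{\|(I-Q_0)v\|^2-\sin^2\beta\,\|v\|^2}{\sin^2\beta\cos^2\beta}\leq M'\big(\|\tau_Nv\|+\|\tau_NQ_0v\|\big)^2.
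$$
\end{enumerate}
\end{lemma}

\begin{proof}
(1) On $\G_0$ put $\Gamma_T=Q_0W^2\tau_T+I-2E_T$. By \eqref{eq_hard} with $v=0$, and its limit as $T\to\infty$,
$$
\langle\Gamma_Tx,x\rangle\geq(\rho^{-2}-1)\|E_Tx\|^2+\|(I-E_T)x\|^2.
$$
So the $\Gamma_T^{-1}$ are uniformly bounded, and they converge strongly to $\Gamma_\infty^{-1}$. Since $\tau_Tx=\tau_TE_Tx$, adding $\|(I-E_T)x\|^2$ inside \eqref{eq_q} does not change the infimum. The resulting quadratic function of $x$ has the unique minimizer $\xi=-\Gamma_T^{-1}Q_0W^2\tau_Tv$, which must satisfy $\xi=E_T\xi$. This gives
$$
\Phi_T=W^2\tau_T-W^2\tau_T\Gamma_T^{-1}Q_0W^2\tau_T,
$$
and (1) follows.

(2) We may assume that $v\in H$. With $\xi$ as above,
$$
Q_0W^2\tau_T(\xi+v)=\xi,\qquad\Phi_Tv=W^2\tau_T(\xi+v).
$$
Put $v^*=\tau_T(\xi+v)-\xi$. Then $\tau_Tv^*=\tau_Tv$ and $Q_0W^2(\xi+v^*)=\xi$. The last equation says that $\xi$ is also the minimizer for $q_\infty(v^*)$. Hence $\Phi_\infty v^*=W^2(\xi+v^*)=\Phi_Tv$. This vector is supported before $T$, so $\langle\Phi_\infty v^*,g\rangle=0$ and $q_\infty(v^*)=q_T(v)$.

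(3) If $M=0$, the infimum defining $q_\infty(v)$ is attained at $x=-Q_0v/\cos^2\beta$ and equals the displayed fraction. In general, $W$ adds a nonnegative multiple of $\|\tau_N(x+v)\|^2$ to the expression being minimized. This gives the lower bound, and the same choice of $x$ gives the upper bound.
\end{proof}

\section{$d_e$ is a pseudometric}

Write $X_{ij}=Q_i|_{\G_j}:\G_j\to\G_i$. We first note that
\begin{equation}\label{eq_directed}
\|(I-Q_0)Q_1\|_\ess\leq\|Q_0-Q_1\|_\ess,\quad\text{with equality if $X_{01}$ is Fredholm.}
\end{equation}
Indeed, $Q_1-Q_0=(I-Q_0)Q_1-Q_0(I-Q_1)$. The two terms have orthogonal ranges and orthogonal initial spaces, so $\|Q_0-Q_1\|_\ess$ is the larger of their essential norms. The squares of these are $\|I-X_{01}^*X_{01}\|_\ess$ and $\|I-X_{01}X_{01}^*\|_\ess$. If $X_{01}$ is Fredholm, they are equal by polar decomposition.

\begin{proof}[Proof of Theorem~\ref{thm_metric}]
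Clearly $0\leq d_e\leq1$ and $d_e(P,P)=0$. Symmetry follows from $X_{10}=X_{01}^*$. For the triangle inequality, put $a=d_e(P_0,P_1)$ and $a'=d_e(P_1,P_2)$. We may assume that $a+a'<1$, so that $X_{01}$ and $X_{12}$ are Fredholm of index $0$. We have
$$
X_{02}=X_{01}X_{12}+Y,\qquad Y=(Q_0-Q_1)(Q_2-Q_1)|_{\G_2}.
$$
As $a^2+a'^2<1$, every weakly null sequence of unit vectors $x_k\in\G_2$ satisfies
$$
\liminf\|X_{01}X_{12}x_k\|\geq\sqrt{(1-a^2)(1-a'^2)}>aa'\geq\limsup\|Yx_k\|.
$$
By (F) applied to $X_{01}X_{12}+sY$, the operator $X_{02}$ is Fredholm of index $0$. Thus $d_e(P_0,P_2)=\|Q_0-Q_2\|_\ess\leq a+a'$.

A doubly coprime factorization represents $P_i$ both as the range of a matrix $G_i$ and as the kernel of a matrix $\widetilde G_i$ over $H^\infty$. Suppose that $d_e(P_0,P_1)=0$, and let $x\in\G_1$. Since $Q_0-Q_1$ is compact and $V_Tx\in\G_1$ tends weakly to $0$, we have $(I-Q_0)V_Tx\to0$. Hence
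$$
\|\widetilde G_0x\|=\|\widetilde G_0V_Tx\|=\|\widetilde G_0(I-Q_0)V_Tx\|\to0.
$$
So $\widetilde G_0G_1=0$, that is, $P_1\subset P_0$. By symmetry, $P_0=P_1$.
\end{proof}

\section{Stabilizability is robust under nonlinear feedback}

A nonlinear loop has no Fredholm index. The following proposition reduces its stability to that of a single linear loop.

\begin{proposition}\label{prop_key}
Assume \eqref{eq_H}. Let $P_1$ be a plant such that $(P_1,C)$ is well-posed, and let $0\leq\theta<\beta$. Suppose that
\begin{itemize}
\item[(a)] for every escaping sequence of unit vectors $x_k\in\G_1$, the sequence $(Q_0x_k)$ is escaping and $\limsup\|(I-Q_0)x_k\|\leq\sin\theta$;
\item[(b)] some linear system $K$ stabilizes both $P_0$ and $P_1$, and $\|\Pi_{P_0,K}w\|\leq\|Ww\|$ on $H$.
\end{itemize}
Then $C$ stabilizes $P_1$, and $\mu^\infty_{P_1,C}\geq\sin(\beta-\theta)$.
\end{proposition}

\begin{proof}
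\emph{Step 1.} There is an integer $n\geq1$ such that
\begin{equation}\label{eq_soft}
q_\infty(x)\leq-\tfrac1n\|x\|^2+n\|\tau_nx\|^2\qquad(x\in\G_1).
\end{equation}
Otherwise there are unit vectors $x_k\in\G_1$ with $q_\infty(x_k)>-1/k+k\|\tau_kx_k\|^2$. As $q_\infty(x_k)\leq b$, this sequence is escaping, and $\liminf q_\infty(x_k)\geq0$. But (a) and Lemma~\ref{lem_forms}(3) give $\limsup q_\infty(x_k)<0$.

\emph{Step 2.} We pass to finite horizons. Let $x\in P_1$ and $n\leq T<\infty$. Take $x^*$ from Lemma~\ref{lem_forms}(2), and put $x'=\Pi_{P_1,K}x^*\in\G_1$. By causality $\tau_Tx'=\tau_Tx$, so $g=x'-x^*\in K\cap H$ vanishes before $T$. By (b), $\|\xi\|\leq\|W(\xi+g)\|$ for all $\xi\in\G_0$, that is, $q_\infty(g)\geq0$. Using \eqref{eq_soft} for $x'$, we obtain
\begin{equation}\label{eq_plant}
q_T(x)=q_\infty(x')-q_\infty(g)\leq-\tfrac1n\|\tau_Tx\|^2+n\|\tau_nx\|^2.
\end{equation}

\emph{Step 3.} Let $w\in H$, and write $w=x+v$ with $x\in P_1$ and $v\in C$. By well-posedness, $\|\tau_nx\|\leq c_n\|w\|$. For $n\leq T<\infty$, \eqref{eq_hard} and \eqref{eq_plant} give
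$$
0\leq q_T(v)=q_T(w-x)\leq(b+nc_n^2)\|w\|^2+2b\|w\|\|\tau_Tx\|-\tfrac1n\|\tau_Tx\|^2.
$$
So $\|\tau_Tx\|$ is at most a constant multiple of $\|w\|$, uniformly in $T$ and $w$. Thus $C$ stabilizes $P_1$.

\emph{Step 4.} Let $\sigma>\mu^\infty_{P_1,C}$. Then there are $w_k=x_k+v_k$, with $x_k\in\G_1$ and $v_k\in C\cap H$, such that
$$
\|x_k\|>\sigma^{-1}\|w_k\|+k\|\tau_kw_k\|.
$$
We also have $\|\tau_kx_k\|\leq\|\tau_kw_k\|/\mu_{P_1,C}$, and $\|\xi\|\leq\|W(\xi+v_k)\|$ for all $\xi\in\G_0$. These three inequalities survive division of $w_k,x_k,v_k$ by $\|x_k\|$, and we use nothing else about $C$. So we may assume that $\|x_k\|=1$. Then $\|w_k\|\leq\sigma$, and $(w_k)$ and $(x_k)$ are escaping.

By (a), along a subsequence $\|(I-Q_0)x_k\|\to\sin\theta'$ with $0\leq\theta'\leq\theta$. Put $t=1+\tan\theta'\tan\beta$ and $\xi_k=tQ_0x_k$. Then $\|\xi_k-x_k\|\to\sin\theta'/\cos\beta$, and $\xi_k+v_k=w_k+(\xi_k-x_k)$ is escaping. Hence
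$$
t\cos\theta'\sin\beta\leq\liminf\|\xi_k+v_k\|\leq\sigma+\frac{\sin\theta'}{\cos\beta}.
$$
This rearranges to $\sigma\geq\sin(\beta-\theta')$, and so $\sigma\geq\sin(\beta-\theta)$.
\end{proof}

The index condition in $d_e$ decides whether (b) holds.

\begin{lemma}\label{lem_index}
Let $P_0,P_1$ be strictly proper, and let $K$ be a linear controller with $\|\Pi_{P_0,K}w\|\leq\|Ww\|$ on $H$. Suppose that $\|(I-Q_0)Q_1\|_\ess\leq\sin\theta$, where $0\leq\theta<\beta$. Then $K$ stabilizes $P_1$ if and only if $Q_0|_{\G_1}$ is Fredholm of index $0$.
\end{lemma}

\begin{proof}
Put $\Pi=\Pi_{P_0,K}$, and for $0\leq s\leq1$ let
$$
X_s=(Q_0+s\Pi(I-Q_0))|_{\G_1}:\G_1\to\G_0.
$$
Let $(x_k)$ be a weakly null sequence of unit vectors in $\G_1$, and put $z_k=(I-Q_0)x_k=(Q_1-Q_0)x_k$. By strict properness $(z_k)$ is escaping, and hence so is $(\Pi z_k)$. Apply the bound on $\Pi$ to $z_k+\tan^2\beta\,\Pi z_k$. Since $z_k\perp\Pi z_k$, we get
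$$
\frac{\sin^2\beta}{\cos^4\beta}\|\Pi z_k\|^2\leq\|z_k\|^2+\tan^4\beta\,\|\Pi z_k\|^2+o(1),
$$
that is, $\|\Pi z_k\|\leq\cot\beta\,\|z_k\|+o(1)$. Therefore $\liminf\|X_sx_k\|\geq\cos\theta-\cot\beta\sin\theta>0$. By (F), $X_0=Q_0|_{\G_1}$ and $X_1=\Pi|_{\G_1}$ have closed range and the same index.

By Lemma~\ref{lem_wp}, $P_1\cap K=\{0\}$, so $X_1$ is injective. Thus the index is $0$ exactly when $X_1$ is onto. If $X_1$ is onto, then $\Pi_{P_1,K}=X_1^{-1}\Pi$ on $H$, which is bounded. Conversely, if $K$ stabilizes $P_1$, then $\xi=X_1\Pi_{P_1,K}\xi$ for all $\xi\in\G_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_robust}]
Put $\theta=\arcsin d_e(P_0,P_1)$. We may assume that $\theta<\arcsin\mu^\infty_{P_0,C}$, and we take $\beta$ strictly between these numbers. Then \eqref{eq_H} holds, $Q_0|_{\G_1}$ is Fredholm of index $0$, and $\|Q_0-Q_1\|_\ess=\sin\theta$.

Condition (a) holds because escaping sequences are weakly null and $\tau_T(Q_0-Q_1)$ is compact. Lemma~\ref{lem_interp} with $v=0$ and $W'=W$ gives a linear controller $K$, which satisfies (b) by Lemma~\ref{lem_index}. The loop $(P_1,C)$ is well-posed by Lemma~\ref{lem_wp}. So $\arcsin\mu^\infty_{P_1,C}\geq\beta-\theta$ by Proposition~\ref{prop_key}. Now let $\beta$ increase to $\arcsin\mu^\infty_{P_0,C}$. The last assertion of the theorem follows from $\sin\beta\leq\sin(\beta-\theta)+\sin\theta$.
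\end{proof}

\section{The robustness estimate is attained}\label{sec_sharp}

We first find signals $v_k$ that would give the worst case if causality could be ignored. They may violate the constraints $q_T\geq0$, but only by a bounded amount. One large signal added at the start then compensates for all of them.

\begin{proof}[Proof of Theorem~\ref{thm_sharp}]
Choose $W$ and $\rho$ as in \eqref{eq_H}. By Theorem~\ref{thm_robust}, it suffices to find a linear controller $K$ with $\|\Pi_{P_0,K}w\|\leq\|Ww\|$ and
$$
\mu^\infty_{P_1,K}\leq\sigma:=\sin\max\{0,\;\beta-\arcsin d_e(P_0,P_1)\}.
$$
Lemma~\ref{lem_interp} with $v=0$ gives a linear controller $K_0$ with $\|\Pi_{P_0,K_0}w\|\leq\rho\|Ww\|$. If $K_0$ does not stabilize $P_1$, we take $K=K_0$. So suppose that it does, and put $\theta=\arcsin\|(I-Q_0)Q_1\|_\ess$. If $\theta\geq\beta$, then $\sigma=0$ by \eqref{eq_directed}. If $\theta<\beta$, then Lemma~\ref{lem_index} and \eqref{eq_directed} give $d_e(P_0,P_1)=\sin\theta$, so that $\sigma=\sin(\beta-\theta)$.

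\emph{Step 1.} We construct escaping sequences $x_k\in\G_1$ and $v_k\in H$ with
\begin{equation}\label{eq_packets}
\|x_k\|=1,\qquad\|v_k\|\leq1,\qquad\liminf q_\infty(v_k)\geq0,\qquad\|x_k-v_k\|\to\sigma.
\end{equation}
Suppose first that $\theta>0$. The positive operator $Q_1(I-Q_0)|_{\G_1}=(Q_1-Q_0)^2|_{\G_1}$ has $\sin^2\theta$ in its essential spectrum. So there is a weakly null sequence of unit vectors $x_k\in\G_1$ with $(Q_1-Q_0)^2x_k-\sin^2\theta\,x_k\to0$. It is escaping, because $\tau_T(Q_1-Q_0)$ is compact. If $\theta=0$, take any escaping sequence of unit vectors in $\G_1$; one exists by Lemma~\ref{lem_wp}. In both cases $\|(I-Q_0)x_k\|\to\sin\theta$, and $(Q_0x_k)$ is escaping.

If $\theta\geq\beta$, then $v_k=x_k$ satisfies \eqref{eq_packets} by Lemma~\ref{lem_forms}(3).

If $\theta<\beta$, there are escaping sequences of unit vectors $e_k\in\G_0$ and $e_k'\in\G_0^\perp$ with
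$$
x_k-(\cos\theta\,e_k+\sin\theta\,e_k')\to0.
$$
For $e_k$ we normalize $Q_0x_k$, and if $\theta>0$, for $e_k'$ we normalize $(I-Q_0)x_k$. If $\theta=0$, we normalize $(I-Q_0)g_k$ instead, where $g_k\in K_0\cap H$ is a unit vector vanishing before $k$. The vectors $(I-Q_0)g_k$ are bounded away from $0$, since $g_k=(I-\Pi_{P_0,K_0})(I-Q_0)g_k$. They are escaping, since $\tau_T(Q_0-\Qin)$ is compact. Now
$$
v_k=\cos(\beta-\theta)\,(\cos\beta\,e_k+\sin\beta\,e_k')
$$
satisfies \eqref{eq_packets}, again by Lemma~\ref{lem_forms}(3).

Passing to a subsequence, we find intervals $J_k=[s_k,t_k)$, with $t_k\leq s_{k+1}$ and $s_k\to\infty$, such that $x_k$ and $v_k$ have norm at most $2^{-k}$ outside $J_k$. We replace $v_k$ by its restriction to $J_k$. This preserves \eqref{eq_packets}.

\emph{Step 2.} Call $h\in H$ \emph{admissible} if $q_T(h)\geq0$ for all $T<\infty$ and $q_\infty(h)>b$, with $b$ as in Lemma~\ref{lem_forms}. Let $f\in K_0\cap H$ be nonzero. By \eqref{eq_hard} for $K_0$, we have $q_T(f)\geq0$ for all $T$, and
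$$
q_\infty(f)\geq(1-\rho^2)\operatorname{dist}(f,\G_0)^2>0.
$$
After multiplying $f$ by a large constant, we may assume that it is admissible.

We claim that if $h$ is admissible, then so is $h+v_k$ for all large $k$. For $T\leq s_k$ we have $q_T(h+v_k)=q_T(h)\geq0$. Since $\Phi_Th\to\Phi_\infty h$ in norm and $v_k\to0$ weakly,
$$
q_T(h+v_k)=q_\infty(h)+q_T(v_k)+o(1)\qquad(k\to\infty),
$$
uniformly for $s_k<T\leq\infty$. As $q_T(v_k)\geq-b$, this is positive for all these $T$ when $k$ is large. For $T=\infty$ it exceeds $b$ when $k$ is large, by \eqref{eq_packets}. This proves the claim.

So, after passing to a further subsequence, every sum $f+v_1+\dots+v_n$ is admissible. The locally finite sum $v=f+\sum_kv_k\in H_e$ then satisfies $q_T(v)\geq0$ for all $T<\infty$. By Lemma~\ref{lem_interp}, there is a linear controller $K$ containing $v$, with $\|\Pi_{P_0,K}w\|\leq\|Ww\|$.

\emph{Step 3.} Put $\zeta_n=x_1+\dots+x_n\in\G_1$ and $w_n=\tau_{t_n}(\zeta_n-v)$. Since $-v\in K$, causality gives $\tau_{t_n}\Pi_{P_1,K}w_n=\tau_{t_n}\zeta_n$. The intervals $J_k$ are disjoint and the errors outside them are summable. Hence, as $n\to\infty$,
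$$
\|\tau_{t_n}\zeta_n\|=\sqrt n+O(1),\qquad\|w_n\|=\sigma\sqrt n+o(\sqrt n),\qquad\|\tau_Tw_n\|=O(1)\text{ for each fixed }T.
$$
So \eqref{eq_gain} can hold for $(P_1,K)$ only if $\gamma\sigma\geq1$. Thus $\mu^\infty_{P_1,K}\leq\sigma$. When $\sigma=0$, this says that $K$ does not stabilize $P_1$.
\end{proof}

\section{Specific rings of stable transfer functions}

In this section we prove the three parts of Theorem~\ref{thm_rings} in turn.

\subsection{$R=A(\mD)$ and $R=\widehat{L^1}+\mC$}

Let $\calT_F$ be the Toeplitz or Wiener--Hopf operator whose matrix symbol $F$ is continuous on the circle, or on the imaginary axis together with $\infty$. We use three classical facts \cite{Dou}: $\calT_F\calT_{F'}-\calT_{FF'}$ is compact; $\|\calT_F\|_\ess=\|F\|_\infty$; and for scalar $F$, the operator $\calT_F$ is Fredholm of index $0$ exactly when $F$ has no zeros and has winding number $0$.

The space $\G_i$ is the range of $\calT_{G_i}$. By the formula after Definition~\ref{def_d}, $Q_i-\calT_{F_i}$ is compact, where $F_i=G_iG_i^*/|G_i|^2$. The pointwise norm of $F_0-F_1$ is $\kappa$, so $\|Q_0-Q_1\|_\ess=\|\kappa\|_\infty$. Also, $Q_0|_{\G_1}$ is Fredholm of index $0$ exactly when $\calT_{G_0^*G_1}$ is. Hence $d_e=d_{c,r}$.

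In discrete time, $\bbn(0)=0$ implies $\bbd(0)\neq0$, so $\bbn/\bbd$ is a power series without constant term. In continuous time, $\tau_T\calT_F$ is compact whenever $F(\infty)=0$, because it is Hilbert--Schmidt when $F$ has compact support. If $\bbn(\infty)=0$, this applies to $F=\bbn$ and to $F=GG^*/|G|^2-\Qin$. On $[0,T)$, $\bbd$ acts as the nonzero constant $\bbd(\infty)$ plus a Volterra convolution, so it has a bounded causal inverse there. Thus $\bbp$ is strictly proper. This proves part (1).\qed

\subsection{$R=A(\mD)$ and $R=\calA^+$, without strict properness}

Put $\theta=\arcsin d_{c,r}(\bbp_0,\bbp_1)$. As in the proof of Theorem~\ref{thm_robust}, it suffices to verify (a) and (b) of Proposition~\ref{prop_key} when $\theta<\beta<\arcsin\mu^\infty_{\bbp_0,C}$.

(a) Let the functions in $S$ act as Fourier multipliers on $L^2$ of the two-sided time axis. There, call a bounded sequence escaping if it tends to $0$ on each half-line $t<T$. Transforms of compactly supported measures preserve such sequences. Every element of $S$ is a uniform limit of such transforms, and so preserves them too.

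Let $(x_k)$ be an escaping sequence of unit vectors in $\G_1$. Then $\xi_k=|G_0|^{-2}G_0^*x_k$ and $G_0\xi_k$ are escaping. The vector $G_0\xi_k$ is the orthogonal projection of $x_k$ onto the two-sided range of $G_0$, which contains $\G_0$. Its distance to $\G_0$ tends to $0$, since $\xi_k\to0$ on $t<0$. So $Q_0x_k-G_0\xi_k\to0$. As $\|x_k-G_0\xi_k\|\leq\|\kappa\|_\infty=\sin\theta$, (a) follows.

(b) Let $\Pi$ be the closed loop map given by Lemma~\ref{lem_interp} with $v=0$ and $W'=W$. For $T\geq N$, the operator $V_T^*\Pi V_T$ is a causal projection onto $\G_0$ of norm at most $1/\sin\beta$. Let $\Pi'$ be a weak operator cluster point, as $k\to\infty$, of the averages of these operators over $N\leq T<N+k$. It has the same properties, and $V_T^*\Pi'V_T=\Pi'$ for all $T$. Being causal, $\Pi'$ therefore commutes with the shifts. So $\Pi'=G_0L$ for a row $L$ over $H^\infty$ with $LG_0=1$, and $|G_0||L|\leq1/\sin\beta$ almost everywhere on the boundary.

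At such a boundary point, the restriction of $L$ to $G_0^\perp$ has norm at most $\cot\beta/|G_0|$. Splitting $G_1$ along $G_0$ and $G_0^\perp$, we get
$$
LG_1=\frac{G_0^*G_1}{|G_0|^2}\,(1+\eta),\qquad\|\eta\|_\infty\leq\cot\beta\tan\theta<1.
$$
Since $d_{c,r}(\bbp_0,\bbp_1)<1$, we have $G_0^*G_1=e^\phi$ with $\phi\in S$. The set $R+\overline R$ is dense in $S$, so there is an $h\in R$ with
$$
\|\operatorname{Im}(\phi-h)\|_\infty+\arcsin\|\eta\|_\infty<\pi/2.
$$
The real part of $e^{-h}LG_1\in H^\infty$ is then bounded below by a positive constant on the boundary, and hence also inside. So $LG_1$ is invertible in $H^\infty$. The linear system $K=\ker L$ therefore stabilizes both plants, with closed loop maps $G_i(LG_i)^{-1}L$. This proves (b), and with it part (2).\qed

\medskip

Well-posedness has to be assumed in part (2). Take $\bbp_0=3z$ and $\bbp_1=3z+1$, and let $C$ have gain $1$ at time $0$ and gain $0$ afterwards. Then $d_{c,r}(\bbp_0,\bbp_1)=1/\sqrt{50}$ and $\mu_{\bbp_0,C}=1/\sqrt{20}$. But at time $0$ the loop equation for $\bbp_1$ reads $u(0)=w_2(0)-w_1(0)+u(0)$. By part (1), this example also shows that strict properness cannot be omitted from Theorem~\ref{thm_robust}.

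\subsection{$R=H^\infty$}

Let $B$ be an infinite Blaschke product with $B(0)=0$, and put
$$
\bbp_0=B^2,\qquad\bbp_1=B^2+\tfrac15B,\qquad G_i=(\bbp_i,1)^\top.
$$
Both plants are strictly proper, and $\operatorname{Re}G_0^*G_1\geq4/5$ in $\mD$. At the zeros of $B$ we have $\kappa=0$. Elsewhere, with $t=|B(z)|$,
$$
\frac1{25\kappa(z)^2}\geq(t^{-2}+t^2)\big(1+t^2(t-\tfrac15)^2\big)\geq\frac94.
$$
Indeed, for $t^2\leq1/2$ the first factor is at least $5/2$, and for $t^2\geq1/2$ the two factors are at least $2$ and $9/8$. So $d_{c,r}(\bbp_0,\bbp_1)\leq2/15$.

Now let $u$ lie in the infinite-dimensional space $H^2\ominus BH^2$. Then
$$
x=(\bbp_1u,u)=(B^2u,u)+(\tfrac15Bu,0),
$$
where the first term lies in $\G_0$ and the second in $\G_0^\perp$. So $\|(I-Q_0)x\|=\|x\|/\sqrt{51}$ on an infinite-dimensional subspace of $\G_1$. Consequently
$$
d_e(\bbp_0,\bbp_1)\geq1/\sqrt{51}>2/15.
$$
The zero controller has margin $1/\sqrt2$ for $\bbp_0$. By Theorem~\ref{thm_sharp}, there is a linear controller $K$ with $\mu_{\bbp_0,K}\geq1/\sqrt{51}$ which does not stabilize $\bbp_1$. This proves part (3).\qed

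\section{An example}

We consider the delay equation treated in \cite{Sas}, but with a coefficient that varies in time:
$$
y'(t)=a(t)\,y(t-1)+u(t),\qquad y(t)=0\text{ for }t\leq0.
$$
Here $a$ is bounded and measurable, and $a(t)\to\alpha\in[2/3,3/2]$ as $t\to\infty$. Call this plant $P_{a(\cdot)}$. The constant coefficient $\alpha$ gives $\bbp_\alpha=1/(s-\alpha e^{-s})$, and the nominal plant $\bbp_*$ is the one with $\alpha=1$.

Let $\bbn=1/(1+s)$ and $\xi=y'+y$. The finite energy graph of $P_{a(\cdot)}$ is the range of the operator
$$
G_{a(\cdot)}\xi=(\bbn\xi,\;\xi-\bbn\xi-aV_1\bbn\xi),
$$
which is bounded below because $\xi=u+y+aV_1y$. Since $\tau_T\bbn$ is compact and $a(t)-\alpha\to0$, the operator $G_{a(\cdot)}-G_\alpha$ is compact. So the two graph projections differ by a compact operator, and $G_\alpha^*G_{a(\cdot)}$ is Fredholm of index $0$. Thus $d_e(P_{a(\cdot)},\bbp_\alpha)=0$. The map $u\mapsto y$ is compact on finite horizons, so $P_{a(\cdot)}$ is strictly proper, like $\bbp_\alpha$. By Theorems~\ref{thm_metric} and \ref{thm_rings}(1),
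$$
d_e(\bbp_*,P_{a(\cdot)})=d_{c,r}(\bbp_*,\bbp_\alpha).
$$

For the pair $\bbp_*,\bbp_\alpha$ we have
$$
\kappa(i\omega)=\frac{|\alpha-1|}{\sqrt{2+\omega^2+2\omega\sin\omega}\,\sqrt{1+\alpha^2+\omega^2+2\alpha\omega\sin\omega}}.
$$
As $\omega^2+2\alpha\omega\sin\omega\geq0$ for $0\leq\alpha\leq3/2$, the maximum is at $\omega=0$. It is less than $1$ for all $\alpha\in[2/3,3/2]$, so the winding number condition follows by deforming $\alpha$ to $1$. This recovers the value of $d_{c,r}$ found in \cite{Sas}, and gives
$$
d_e(\bbp_*,P_{a(\cdot)})=\frac{|\alpha-1|}{\sqrt{2(1+\alpha^2)}}\leq\frac1{\sqrt{26}}<\frac15.
$$
It is shown in \cite{Sas} that $\bbc=-(1+e^{-s})$ has margin at least $1/5$ for $\bbp_*$. By Theorem~\ref{thm_robust}, this controller stabilizes $P_{a(\cdot)}$, however large the transient values of $a$ are. So does every nonlinear time-varying controller with nominal margin at least $1/5$. Finally, for $0<r<1/5$, Corollary~\ref{cor_iff} shows that all controllers with nominal margin at least $r$ stabilize $P_{a(\cdot)}$ if and only if $|\alpha-1|<r\sqrt{2(1+\alpha^2)}$.

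\begin{thebibliography}{99}

\bibitem{ASS} J. Avron, R. Seiler and B. Simon. The index of a pair of projections. \emph{J. Funct. Anal.}, 120:220--237, 1994.

\bibitem{BalSas} J.A. Ball and A.J. Sasane. Extension of the $\nu$-metric. \emph{Complex Anal. Oper. Theory}, 6:65--89, 2012.

\bibitem{BalSasH} J.A. Ball and A.J. Sasane. Extension of the $\nu$-metric: the $H^\infty$ case. arXiv:1010.1843.

\bibitem{CJKao} M. Cantoni, U.T. J\"onsson and C.-Y. Kao. Robustness analysis for feedback interconnections of distributed systems via integral quadratic constraints. \emph{IEEE Trans. Automat. Control}, 57:302--317, 2012.

\bibitem{CJK} M. Cantoni, U.T. J\"onsson and S.Z. Khong. Robust stability analysis for feedback interconnections of time-varying linear systems. \emph{SIAM J. Control Optim.}, 51:353--379, 2013.

\bibitem{Djo} S.M. Djouadi. On robustness in the gap metric and coprime factor uncertainty for LTV systems. arXiv:1207.6743.

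\bibitem{Dou} R.G. Douglas. \emph{Banach algebra techniques in the theory of Toeplitz operators}. CBMS Regional Conference Series in Mathematics 15, American Mathematical Society, 1973.

\bibitem{Fei} A. Feintuch. The time-varying gap and coprime factor perturbations. \emph{Math. Control Signals Systems}, 8:352--374, 1995.

\bibitem{FGS} C. Foias, T.T. Georgiou and M.C. Smith. Robust stability of feedback systems: a geometric approach using the gap metric. \emph{SIAM J. Control Optim.}, 31:1518--1537, 1993.

\bibitem{FreSas} M. Frentz and A. Sasane. Reformulation of the extension of the $\nu$-metric for $H^\infty$. arXiv:1210.0402.

\bibitem{GeoSmi} T.T. Georgiou and M.C. Smith. Robustness analysis of nonlinear feedback systems: an input-output approach. \emph{IEEE Trans. Automat. Control}, 42:1200--1221, 1997.

\bibitem{JesTor} B. Jessen and H. Tornehave. Mean motions and zeros of almost periodic functions. \emph{Acta Math.}, 77:137--279, 1945.

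\bibitem{Kat} T. Kato. \emph{Perturbation theory for linear operators}. Second edition, Springer, 1976.

\bibitem{KMT} E.G. Katsoulis, R.L. Moore and T.T. Trent. Interpolation in nest algebras and applications to operator corona theorems. \emph{J. Operator Theory}, 29:115--123, 1993.

\bibitem{KhaPoo} P.P. Khargonekar and K. Poolla. Uniformly optimal control of linear time-invariant plants: nonlinear time-varying controllers. \emph{Systems Control Lett.}, 6:303--308, 1986.

\bibitem{KhoKao} S.Z. Khong and C.-Y. Kao. Converse theorems for integral quadratic constraints. arXiv:1905.10600.

\bibitem{Lan} E.C. Lance. Some properties of nest algebras. \emph{Proc. London Math. Soc.} (3), 19:45--68, 1969.

\bibitem{Sas} A. Sasane. A refinement of the generalized chordal distance. arXiv:1304.5911.

\bibitem{Sei} P. Seiler. Stability analysis with dissipation inequalities and integral quadratic constraints. \emph{IEEE Trans. Automat. Control}, 60:1704--1709, 2015.

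\bibitem{Sha} J.S. Shamma. The necessity of the small-gain theorem for time-varying and nonlinear systems. \emph{IEEE Trans. Automat. Control}, 36:1138--1147, 1991.

\bibitem{Vin} G. Vinnicombe. Frequency domain uncertainty and the graph topology. \emph{IEEE Trans. Automat. Control}, 38:1371--1383, 1993.

\bibitem{VinN} G. Vinnicombe. A $\nu$-gap distance for uncertain and nonlinear systems. In \emph{Proceedings of the 38th IEEE Conference on Decision and Control}, 1999.

\bibitem{VinB} G. Vinnicombe. \emph{Uncertainty and feedback: $H^\infty$ loop-shaping and the $\nu$-gap metric}. Imperial College Press, 2001.

\end{thebibliography}

\end{document}
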